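\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.\ }

\title{On the Existence of Pure Approximate Equilibria in Games with Linear Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian games with finitely many players, compact metric action sets, and integrably bounded payoffs that are continuous in actions. Each player observes a linear function of a finite-dimensional state that has a density. Such signals often violate the absolute continuity condition of the classical existence theorems. We prove that an $\ve$-Nash equilibrium nevertheless exists for every $\ve>0$, provided that any two players observe either the same linear statistics or linearly independent ones. This proviso is automatic when each signal is a real number. If the prior is also weakly conditionally atomless, the equilibrium can be taken pure, with finite range. For jointly Gaussian signals that are scalar, or pairwise nondegenerate, or at most three in number, approximate equilibria therefore always exist, and pure ones exist in all games if and only if no player's signal determines that of another. The proof combines Brouwer's theorem with the inverse theorem for the Gowers norms.

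\vspace{12pt}
\noindent
{\bf JEL codes}: C62, C65, C72, D82.

\vspace{12pt}
\noindent
{\bf Keywords}: Bayesian game, approximate equilibrium, purification, singular prior, Gaussian signal, Gowers norm.
\end{abstract}

\section{Introduction}
An equilibrium in pure strategies is easier to interpret than one in which the players toss coins. In games with private signals, such an equilibrium is usually obtained in two stages. One first finds a mixed equilibrium, and then lets the signals take over the role of the coins.

The second stage asks little of the prior if a small error is allowed. Aumann et al. (1983) showed that an equilibrium can be approximately purified whenever each player's signal is atomless conditional on that of any one opponent. Hosoya and Yu (2021) extended this from finite to compact metric action sets. The first stage is more demanding. To obtain a pure approximate equilibrium, Hosoya and Yu appeal to Balder (1988), who, like Milgrom and Weber (1985), requires the prior to be absolutely continuous with respect to the product of its marginals.

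This requirement fails in simple models. Let a value $\theta$ and a common disturbance $\eta$ be independent and normal, and let player $i$ observe
\begin{equation}\label{example}
x_i=\theta+a_i\eta,
\end{equation}
where the numbers $a_i$ are distinct. The purification theorems apply to this prior. With three or more players, however, the signal profile lies in a plane, the prior is singular, and the classical theorems supply no equilibrium to purify. The difficulty cannot be dismissed as technical, because Simon and Tomkowicz (2018) constructed a game with a singular prior and finitely many actions that has no $\ve$-Nash equilibrium for small $\ve$. To our knowledge, it has not been known whether this can happen under (\ref{example}).

We show that it cannot. Suppose that the players observe linear functions of a state with a density, and that any two of them observe either the same statistics or linearly independent ones. Then every game with compact action sets and continuous, integrably bounded payoffs has an $\ve$-Nash equilibrium (Theorem 1). Under the atomlessness condition above, it has a pure one (Theorem 2). For jointly Gaussian signals that are scalar, pairwise nondegenerate, or at most three in number, we obtain a necessary and sufficient condition for pure approximate equilibria to exist in all games (Theorem 3).

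The proof rests on a new fixed point argument. If strategies are truncated at a large frequency, Brouwer's theorem gives a fixed point, but this point may oscillate so fast that the truncation matters. With linear signals, the phase of a fast oscillation can be rotated with little effect on incentives. We modify the map so that this symmetry becomes exact. The unwanted fixed points then come in curves, although there are as many equations as unknowns, and so a generic perturbation removes all of them. Since Brouwer's theorem still applies, a slowly varying fixed point remains. With four or more players, the relevant oscillations include functions such as $\exp(ia x^2)$, and this is why higher-order Fourier analysis is needed.

Section 2 describes the games and priors and states the fixed point theorem. Section 3 contains the results. Section 4 compares them with earlier work, and Section 5 concludes. All proofs are collected in Section 6.

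\section{The Model}
\subsection{Games and Equilibria}
The set of players is $N=\{1,...,n\}$, where $n\ge2$. Player $i$ has a compact metric {\bf action set} $K_i$ and observes a {\bf signal} $x_i$ in a standard Borel space $X_i$. The {\bf prior} $\mu$ is the law of $x=(x_1,...,x_n)$. The {\bf payoff} $u_i(k,x)$ is continuous in $k\in\prod_jK_j$ and measurable in $x$, and $\max_k|u_i(k,x)|$ is $\mu$-integrable. The word {\bf game} always includes these assumptions.

A {\bf mixed strategy} $f_i$ is a transition probability from $X_i$ to $K_i$, and a {\bf pure strategy} is a measurable map from $X_i$ to $K_i$. We write $U_i(f)$ for the expected payoff under a profile $f$. This profile is an {\bf $\ve$-Nash equilibrium} if
\[U_i(g_i,f_{-i})\le U_i(f)+\ve\]
for each $i$ and each mixed strategy $g_i$.

The prior is {\bf weakly conditionally atomless} if, whenever $i\ne j$, the conditional law of $x_i$ given $x_j$ is almost surely atomless. We use the following result.

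\head{Purification Theorem} (Hosoya and Yu (2021), Theorem 3.) If the prior is weakly conditionally atomless and the game has a Nash equilibrium, then for every $\ve>0$ it has an $\ve$-Nash equilibrium in pure strategies with finite range.

\subsection{Regular Linear Priors}
Besides their linear observations, the players may share coordinates of an arbitrary nature. Let $\nu_1,...,\nu_c$ be probabilities on standard Borel spaces. Consider a random state $(\omega_0,\omega_1,...,\omega_c)$, with $\omega_0\in\R^d$, whose law is absolutely continuous with respect to $\mathrm{Leb}\otimes\nu_1\otimes\cdots\otimes\nu_c$. A prior is {\bf linear} if it is the law of signals of the form
\[x_i=\bigl(L_i\omega_0,\ (\omega_l)_{l\in I_i}\bigr),\]
where $L_i$ is a linear map and $I_i\subset\{1,...,c\}$. It is {\bf regular linear} if, moreover, the kernels $V_i=\ker L_i$ satisfy
\begin{equation}\label{regular}
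V_i=V_j\quad\mbox{or}\quad V_i+V_j=\R^d\qquad\mbox{for all }i,j.
\end{equation}
The second alternative says that no nonzero linear statistic of $\omega_0$ is known to both players. There is no restriction on the sets $I_i$, or on linear relations among three or more signals.

Condition (\ref{regular}) always holds if every $L_i$ is real-valued. The choice $d=0$ and $I_i=\{i\}$ gives all the absolutely continuous priors of Milgrom and Weber.

\subsection{Uniformity Norms and a Fixed Point Theorem}
Let $\T^d=\R^d/\Z^d$ and $e(t)=\exp(2\pi it)$. Let $\mathcal C$ denote complex conjugation. For functions $u_\iota$, $\iota\in\{0,1\}^k$, on a compact abelian group with its Haar probability, the {\bf Gowers inner product} is
\[\int\prod_{\iota\in\{0,1\}^k}\mathcal C^{|\iota|}u_\iota(x+\iota_1h_1+\cdots+\iota_kh_k)\,dx\,dh_1\cdots dh_k.\]
When every $u_\iota$ equals $u$, its value is denoted by $\|u\|_{U^k}^{2^k}$. For $k\ge2$, this defines a norm that is unchanged by translation and by multiplication by a character. The Gowers--Cauchy--Schwarz inequality bounds the modulus of the inner product by $\prod_\iota\|u_\iota\|_{U^k}$. See Gowers (2001).

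An {\bf averaging operator} on $L^2(\T^d;\R^m)$ is an operator that acts on each coordinate by $u\mapsto\kappa*(\varrho u)$. Here $\kappa$ is a finite measure and $\varrho$ is a smooth real function, and both may depend on the coordinate.

\head{Proposition 1} Let $A$ be an averaging operator with adjoint $A^*$, let $\Psi:\T^d\times\R^m\to\R^m$ be bounded and Lipschitz, and put
\[F(y)=A^*[\Psi(\cdot,Ay)].\]
Suppose that the following holds for some integer $s\ge1$.
\begin{enumerate}
\item[(U)] For each $\delta>0$ there is $\delta'>0$ such that $|\int F(y)u|\le\delta$ for all $y$ and all $u:\T^d\to\C$ with $|u|\le1$ and $\|u\|_{U^{s+1}}\le\delta'$.
\end{enumerate}
Then $\inf_y\|F(y)-y\|_2=0$.

\vspace{12pt}
The range of $F$ need not be relatively compact, so Schauder's theorem is not available.

\section{Results}
\subsection{First Result: Existence under Regular Linear Priors}

\head{Theorem 1} Every game with a regular linear prior has an $\ve$-Nash equilibrium for every $\ve>0$.

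\vspace{12pt}
Together with the Purification Theorem, this yields pure equilibria.

\head{Theorem 2} Suppose that the prior is regular linear and weakly conditionally atomless. Then, for every $\ve>0$, every game has an $\ve$-Nash equilibrium in pure strategies with finite range.

\vspace{12pt}
For standard Borel signal spaces, Theorem 4 of Hosoya and Yu (2021) is the special case $d=0$, $I_i=\{i\}$.

\subsection{Second Result: a Characterization for Gaussian Signals}

\head{Theorem 3} Let the signals be finite-dimensional and jointly Gaussian, with a possibly singular covariance matrix. Suppose that at least one of the following holds.
\begin{enumerate}[1)]
\item Every signal is a real number.
\item For all $i\ne j$, the pair $(x_i,x_j)$ has a nonsingular covariance matrix.
\item There are at most three players.
\end{enumerate}
Then every game has an $\ve$-Nash equilibrium for every $\ve>0$. Moreover, every game has a pure $\ve$-Nash equilibrium for every $\ve>0$ if and only if there are no $i\ne j$ such that $x_i$ is almost surely a function of $x_j$.

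\section{Discussion}
Without absolute continuity, exact equilibria can fail to exist (Simon (2003)), and so can interim approximate equilibria (Hellman (2014)). The ex ante notion used here can fail with three players (Simon and Tomkowicz (2018)) and with two (Simon and Tomkowicz (2022)). Theorem 3 shows that there is no ex ante counterexample with scalar Gaussian signals, whatever the number of players.

Positive results for singular priors are known under other restrictions. Hellman and Levy (2017) treat purely atomic beliefs with a smooth common knowledge relation. Jacobovic, Levy and Solan (2024), whose conclusion is the closest to ours, obtain $\ve$-Nash equilibria when the players' information is nested. Under (\ref{example}), beliefs are atomless and no two players' information is comparable, so neither result applies. Other theorems restrict the payoffs, for example by strategic complementarities (Van Zandt and Vives (2007)), or admit finitely additive strategies (Khan, Pedersen and Stinchcombe (2026)).

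A natural approach to existence is to find finite partitions of the signal spaces that are approximately closed under best replies. This works for the shared coordinates $\omega_1,...,\omega_c$. For the signals $\theta$, $\eta$ and $\theta+\eta$, however, the usual grids are not closed. If the first two players use grids of mesh $h$, the fractional part of $(\theta+\eta)/h$ tells the third player something about their cells, and this information does not fade as $h\to0$. Lipschitz continuity of smoothed best replies is not enough either. Indeed, every noncompact closed convex subset of a Banach space has a Lipschitz self-map without approximate fixed points (Lin and Sternfeld (1985)).

Several ingredients of our proof are borrowed. The inverse theorem, the notion of a symbol, and the fact that symbols have no torsion come from Green, Tao and Ziegler (2012). The description of symbols by orthogonal modules on an ultraproduct is due to Szegedy (2009), following Host and Kra (2005). Our verification of (U) is a version of the Cauchy--Schwarz argument of Gowers (2001). That circle orbits of fixed points contribute nothing to the degree is a classical principle of equivariant degree theory (see Ize and Vignoli (2003)). The contribution of Proposition 1 is to make this principle work when the symmetry is only approximate and changes from point to point.

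\section{Conclusion}
For approximate equilibria, pure or mixed, absolute continuity of the prior can be replaced by the weaker requirement that the prior be regular linear. For linear signals, both existence and purification then follow from conditions on pairs of players.

We make no claim about exact equilibria, and the proof gives no explicit bound on the complexity of the strategies. We do not know whether (\ref{regular}) can be dropped. In particular, arbitrary Gaussian vector signals with four or more players are not covered.

\section{Proofs}
\subsection{Two Lemmas on Oscillating Functions}
Throughout subsections 6.1 and 6.2, $F$ and $s$ are as in Proposition 1, and $1\le j\le s$. We extend $F$ to complex-valued arguments by $F(y)=F(\mathrm{Re}\,y)$. It is Lipschitz in $L^2$, and its values are uniformly bounded functions.

For an integer $Q\ge3$, let $\mathscr T$ be the space of trigonometric polynomials on $\T^d$ with frequencies in $[-Q,Q]^d$, and let $k_Q\in\mathscr T$ be the Fej\'er kernel. Choose distinct primes $q_1,...,q_d>Q^2$, and put $G=\prod_l(q_l^{-1}\Z/\Z)\subset\T^d$. This group is cyclic of order $q=q_1\cdots q_d$. We fix a generator, and so regard sequences on $\{0,...,q-1\}$ as functions on $G$. For functions on $\T^d$ and on $G$ respectively, define
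\[Pu=k_Q*u,\qquad P_Gu=q^{-1}\sum_{t\in G}u(t)k_Q(\cdot-t).\]
Both maps take values in $\mathscr T$ and are contractions in every $L^p$. A trigonometric polynomial with frequencies in $[-Q^2,Q^2]^d$ has the same mean on $G$ as on $\T^d$.

A {\bf nilsequence} of degree $j$ is a sequence $J(g(t)\Gamma)$, where $H/\Gamma$ is a nilmanifold with $H$ connected and simply connected, $H=H_0=H_1\supset\cdots\supset H_{j+1}=\{1\}$ is a rational filtration by connected subgroups, $g$ is a polynomial sequence adapted to it, and $J$ is Lipschitz.\footnote{See section 4 of Green, Tao and Ziegler (2012). The basic example is $e(p(t))$ for a real polynomial $p$ of degree at most $j$.} It is {\bf vertical} if $|J|\le1$ and $J(hx)=\zeta(h)J(x)$ for all $h\in H_j$, where $\zeta$ is a character of $H_j$. There are countably many filtered nilmanifolds up to isomorphism. On each, countably many vertical functions $J$ span a uniformly dense space of continuous functions. We fix an enumeration of the resulting pairs $(H/\Gamma,J)$.

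We now define the set $\mathscr W_j(M)\subset\mathscr T$ of {\bf waves} of degree $j$, and their {\bf heights}.
\begin{itemize}
\item For $j=1$, the waves are the functions $e(\xi\cdot x)$ in $\mathscr T$, and the height is $|\xi|_\infty$.
\item For $j\ge2$, they are the functions $\varphi=P_G\varphi_0$ with $\|\varphi\|_2\ge1/M$, where $\varphi_0$ is a vertical nilsequence of degree $j$ formed from one of the first $M$ pairs. The height is $1/\|\varphi\|_{U^j}$.
\end{itemize}
An {\bf $M$-sum} of degree $j$ is a linear combination of at most $M$ elements of $\mathscr W_j(M)$, with coefficients of modulus at most $M$.

Write $\psi^+=\psi$ and $\psi^-=\bar\psi$. A {\bf moment of order $D$} of $(\psi_1,...,\psi_k)$, with signs $\sigma_1,...,\sigma_k$, is a number
\[\int_{\T^d}e(\xi\cdot x)\prod_{l=1}^k\psi_l^{\sigma_l}(x+h_l)\,dx,\qquad k\le D,\quad|\xi|_\infty\le D,\quad h_l\in\T^d.\]
The letter $r$ will denote an even integer with $r\ge3s$. A function $\psi'\in\mathscr T$ is an {\bf $r$-copy} of $\psi$ if corresponding moments of order $r$ of $(\psi,...,\psi)$ and $(\psi',...,\psi')$ always differ by at most $1/r$. For a wave $\varphi$ of degree $j\ge2$, start from $\{\varphi\}$ and repeat the following operation $3s$ times: take the absolutely convex hull of all $r$-copies of the current elements. Call the result $\mathscr H_r(\varphi)$. For $j=1$, put $\mathscr H_r(\varphi)=\{c\varphi:|c|\le1\}$. Each operation raises the bound on $\int|\psi|^r$ by at most $1/r$, and hence
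\begin{equation}\label{bound}
\int|\psi|^r\le2\qquad\mbox{for }\psi\in\mathscr H_r(\varphi).
\end{equation}

Fix $D$ and $r$. Waves $\varphi_1,...,\varphi_k\in\mathscr W_j(M)$ form a {\bf relation} with signs $\sigma_l$ if, for some $\psi_l\in\mathscr H_r(\varphi_l)$, some moment of order $D$ with these signs has modulus greater than $1/D$. The empty tuple also counts as a relation. Two waves are {\bf linked} if they form a relation with opposite signs. A {\bf weight} on a set of waves is a real function $w$ such that $\sum_l\sigma_lw(\varphi_l)=0$ for every relation within the set.

The first lemma is stated in an ultrapower. A number is {\bf limited} if it is bounded by a standard number. An internal function on $G$ whose $L^p$ norms are limited for all standard $p$ is identified with its standard part on the Loeb probability space of $G$.

\head{Lemma 1} Let $M$ be standard, and let $Q$ and $r$ be unlimited. One can assign to each $\varphi\in\mathscr W_j(M)$ an element $[\varphi]$ of a torsion-free abelian group, called its {\bf symbol}, so that the following hold.
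\begin{enumerate}[(a)]
\item $[\varphi]=0$ if and only if the height of $\varphi$ is limited.
\item If $D$ is standard, then every relation satisfies $\sum_l\sigma_l[\varphi_l]=0$.
\item Let $j\ge2$ and $[\varphi]=0$. For standard $p<\infty$ and $\delta>0$, there is a standard $M'$ such that $\varphi$ is within $\delta$ in $L^p$ of an $M'$-sum of degree $j-1$.
\end{enumerate}

\head{Proof} For $j=1$, take the class of $\xi$ in ${}^*\Z^d/\Z^d$. Now let $j\ge2$.

We use nilsequences with $H/\Gamma$ and $J$ standard and $g$ internal. Those of degree $i$ generate a $\sigma$-algebra $\mathscr Z_i$. They form an algebra closed under conjugation, and so they are dense in $L^p(\mathscr Z_i)$ for $p<\infty$. Intervals, and residue classes with a standard modulus, belong to $\mathscr Z_1$. We need three published facts.
\begin{enumerate}
\item[(F1)] For bounded $u$ and $i\ge1$, $\|u\|_{U^{i+1}(G)}=0$ if and only if $E(u|\mathscr Z_i)=0$. This is the inverse theorem and its converse (Green, Tao and Ziegler (2012), Theorem 1.3 and the earlier cases recalled there; Green, Tao and Ziegler (2011), Appendix G).\footnote{These results are stated for intervals of integers. To pass to the cyclic group, cut it into finitely many short intervals, on each of which the two norms agree up to a constant. Multiplication by the indicator of an interval preserves the vanishing of the norm, by approximation with trigonometric polynomials.} In particular, $\mathscr Z_i$ is translation invariant, and $\mathscr Z_1$ is generated by the characters of $G$.
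\item[(F2)] If $\varphi,\varphi'$ are vertical nilsequences of degree $j$ with the same $H/\Gamma$, $g$ and $\zeta$, then $\varphi(t+h)\overline{\varphi'(t)}$ is a nilsequence of degree $j-1$ for every internal integer $h$ (Green, Tao and Ziegler (2012), Appendix E).
\item[(F3)] Every $g$ factors on $\{0,...,q-1\}$ as $g=\beta g'\gamma$, as follows. The sequence $\beta(t)$ is infinitely close to a standard continuous function of $t/q$. The sequence $\gamma(t)\Gamma$ has a standard period and standard rational values. The sequence $g'$ is polynomial in a standard connected rational subgroup $H'$, filtered by $H'\cap H_i$, and is equidistributed modulo $H'\cap\Gamma$ along every progression of non-infinitesimal density (Green and Tao (2012), Theorem 1.19; the limit form is in Green, Tao and Ziegler (2012), Appendix D).
\end{enumerate}
The equidistribution in (F3) also holds modulo any commensurable lattice, because the criterion for it involves horizontal characters only up to nonzero integer multiples (Green and Tao (2012), Theorem 2.9). Put $\mathscr Z=\mathscr Z_{j-1}$.

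\head{Step 1} We construct the group.

Given a vertical nilsequence $\varphi_0=J_0(g\Gamma)$, choose $J_1,...,J_k$ with the same $\zeta$ so that $J_0,...,J_k$ have no common zero. This is possible because the torus $H_j/(H_j\cap\Gamma)$ acts freely on the compact space $H/\Gamma$. Put $\varphi_l=J_l(g\Gamma)$, and let $\chi=\varphi_l/|\varphi_l|$, where $l$ is the first index with $\varphi_l\ne0$. A cyclic shift consists of two integer shifts on two intervals. Therefore (F2) shows that
\begin{equation}\label{module}
\varphi_l\bar\chi\quad\mbox{and}\quad\chi(\cdot+h)\bar\chi\quad\mbox{are $\mathscr Z$-measurable for all $l$ and all $h\in G$.}
\end{equation}
By taking conjugates and products of nilmanifolds, we see that these functions $\chi$ form a group modulo the unimodular $\mathscr Z$-measurable functions. We write this group additively.

We claim that if $E(\chi^p|\mathscr Z)\ne0$ for a standard integer $p\ge1$, then $\chi$ is $\mathscr Z$-measurable. By (\ref{module}), some $\varphi_l^p\varphi'$ has nonzero mean, where $\varphi'$ is a nilsequence of degree $j-1$. After passing to a product nilmanifold, we may assume that $\varphi'$ is given by an $H_j$-invariant function of $g\Gamma$. Apply (F3), and cut the domain into progressions on which $\gamma\Gamma=\gamma_0\Gamma$ is constant and $\beta$ is as close as we wish to a constant $\beta_0$. On each piece, $\varphi_l$ is uniformly close to $J_l(\beta_0g'(t)\gamma_0\Gamma)$, which is a nilsequence on $H'/(H'\cap\gamma_0\Gamma\gamma_0^{-1})$. If $\zeta$ were nontrivial on the connected group $H'\cap H_j$, then $\zeta^p$ would be too, and equidistribution would give $\varphi_l^p\varphi'$ mean zero. Thus $\zeta$ is trivial there, and the approximating nilsequences have degree $j-1$ for every index $l$. The pieces belong to $\mathscr Z_1\subset\mathscr Z$, so the claim follows.

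The group is therefore torsion-free, and the spaces $\mathscr M_\chi=\chi L^2(\mathscr Z)$ of distinct classes are orthogonal. They are translation invariant by (\ref{module}). They are also closed under internal absolutely convex combinations of functions with uniformly limited $L^p$ norms. To see this, test against bounded elements of $\mathscr M_\chi^\perp$, which are dense in that space, and note that an internal average of infinitesimals is infinitesimal.

On $G$, a wave $\varphi=P_G\varphi_0$ is an average of translates of $\varphi_0$, and it is nonzero. It thus belongs to $\mathscr M_\chi$ for exactly one class, which we call $[\varphi]$. Its $U^j$ norms on $G$ and on $\T^d$ agree, and so (a) follows from (F1).

\head{Step 2} If a wave $\varphi$ belongs to $\mathscr M_\chi$, then so does every element of $\mathscr H_r(\varphi)$.

By (\ref{bound}), these elements have standard parts bounded by one. In view of Step 1, it suffices to show that if such an element $\psi$ belongs to $\mathscr M_\chi$, then so does any $r$-copy $\psi'$.

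Choose a bounded internal lifting of $\chi$. For a family $u=(u_\iota)$ of bounded functions indexed by $\iota\in\{0,1\}^j\setminus\{0\}$, put
\[I(u)(x)=E_{h\in G^j}\Bigl[c(h)\prod_{\iota\ne0}\mathcal C^{|\iota|+1}u_\iota(x+\iota\cdot h)\Bigr],\quad c(h)=E_{t\in G}\prod_\iota\mathcal C^{|\iota|}\chi(t+\iota\cdot h).\]
For bounded $u_0$, the number $\langle u_0,I(u)\rangle$ is the mean over $t\in G$ of the Gowers inner product of the functions $u_\iota\bar\chi(\cdot+t)$, $\iota\in\{0,1\}^j$. By (F1) and (\ref{module}), for each $t$ we have $\|u_0\bar\chi(\cdot+t)\|_{U^j}=0$ exactly when $u_0\perp\mathscr M_\chi$. This has two consequences. First, $I(u)\in\mathscr M_\chi$ for every $u$. Second, $\langle v,I(v,...,v)\rangle=0$ implies $v\perp\mathscr M_\chi$.

Call a standard polynomial in finitely many $G$-translates of $\psi$ and $\bar\psi$ a $\psi$-polynomial, and let $\mathscr Y$ be the $\sigma$-algebra that these generate. We claim that $\psi$ lies in the closed span, in $L^1$, of the functions $I(u)$ whose arguments are $\psi$-polynomials. Otherwise, some bounded $v$ is orthogonal to all these functions but not to $\psi$. For each $h$, the product defining $I(u)$ is $\mathscr Y$-measurable, so we may replace $v$ by $E(v|\mathscr Y)$. Then $v$ is a limit of $\psi$-polynomials in $L^{2^j}$, whence $\langle v,I(v,...,v)\rangle=0$. This gives $v\perp\psi$, a contradiction.

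For a standard $\delta>0$, take a linear combination $I_\psi$ of such functions with $\|\psi-I_\psi\|_1<\delta$. Let $I_{\psi'}$ be given by the same formula with $\psi'$ in place of $\psi$. The mean of any standard polynomial in $\psi-I_\psi$ and its conjugate is an average, with bounded coefficients, of moments of $\psi$ of standard order. Hence the bounded random variables $\psi-I_\psi$ and $\psi'-I_{\psi'}$ have the same law, and $\|\psi'-I_{\psi'}\|_1<\delta$. Since $I_{\psi'}\in\mathscr M_\chi$ and $\delta$ is arbitrary, $\psi'\bar\chi$ is $\mathscr Z$-measurable.

\head{Step 3} We prove (b) and (c).

In a moment of standard order, move each $h_l$ to a nearest point of $G$. By Bernstein's inequality and $q_l>Q^2$, the change is infinitesimal. The integral is now a mean over $G$. By Step 2, the integrand lies in the space $\mathscr M_\chi$ of the class $\sum_l\sigma_l[\varphi_l]$, and its mean vanishes unless this class is zero. This proves (b).

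If $[P_G\varphi_0]=0$, then $\varphi_0$ is $\mathscr Z$-measurable. Approximate it in $L^p$ by a linear combination of vertical nilsequences of degree $j-1$ from our list, or of characters of $G$ when $j=2$. Apply $P_G$ and discard the terms of infinitesimal norm. Since $P_G$ maps each character to a multiple of a wave of degree one, this proves (c). $\blacksquare$

\vspace{12pt}
The rest of the argument uses only the following standard statements.

\head{Lemma 2} Fix $j$, $M$ and $D$. In 1)--3), the given waves belong to $\mathscr W_j(M)$.
\begin{enumerate}[1)]
\item There is $R$ such that the following holds for all $r,Q\ge R$. Let $E$ be a finite set of waves such that, among any $D^2$ distinct elements of $E$, two are linked to a common wave. Then $E$ has a weight which, for every set $S$ of at most $D$ waves, extends to a weight on $E\cup S$ that is nonzero at every wave of height greater than $R$.
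\item For each $R$, there is $R'$ such that the following holds for all $r,Q\ge R'$. Every set of at most $D$ waves has a weight that is nonzero at each wave of height greater than $R'$, and is zero at each wave that occurs in a relation whose other entries, inside the set or not, all have height at most $R$.
\item Let $j\ge2$. For each $R'$, $p<\infty$ and $\delta>0$, there is $M'$ such that, for $Q\ge M'$, every wave of height at most $R'$ is within $\delta$ in $L^p$ of an $M'$-sum of degree $j-1$.
\item For each $\ve>0$, there is $M'$ such that, for $Q\ge M'$ and all $y$, the function $P^2F(y)$ is within $\ve$ in $L^2$ of an $M'$-sum of degree $s$ with coefficients in $\C^m$.
\end{enumerate}

\head{Proof} If one of the assertions fails, take an ultraproduct of counterexamples along which the constant sought tends to infinity. That constant and $Q$ are then unlimited, and so is $r$ where it occurs. By \L o\'s's theorem, it suffices to verify the conclusion in this situation.

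For 1), choose a maximal subset of $E$ in which no two elements are linked to a common wave. It has fewer than $D^2$ elements. We can assign every other element of $E$, internally, to a chosen element with which it shares a linked wave. By Lemma 1(b), the two have the same symbol. Thus $E$ is a finite union of internal sets on which the symbol is constant. These symbols generate a free abelian group. Embed it in $\R$, and let $w(\varphi)$ be the image of $[\varphi]$. This is an internal weight. For each $S$, the embedding extends injectively to the group generated by the symbols of $E\cup S$, because that group is finitely generated and torsion-free. The extended weight is internal and vanishes only at waves of limited height.

For 2), embed the group generated by the symbols of the set in $\R$ in the same way. Here $R$ is standard, so both requirements follow from Lemma 1(a) and (b). Assertion 3) follows from Lemma 1(a) and (c).

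For 4), let $f$ be a coordinate of $F(y)$, and let $u$ be a bounded internal function on $G$ with infinitesimal $U^{s+1}$ norm. The $U^{s+1}$ norm of $P_Gu$ is the same on $\T^d$ as on $G$, and is therefore infinitesimal. By (U), so is $\langle Pf,u\rangle_G=\langle f,P_Gu\rangle_{\T^d}$. By (F1), the restriction of $Pf$ to $G$ is $\mathscr Z_s$-measurable. Approximate it as in the proof of Lemma 1(c), and use $P_G(Pf|_G)=P^2f$. $\blacksquare$

\subsection{Proof of Proposition 1}
Fix $\ve\in(0,1)$. We represent functions as sums of waves, where a wave of small height may itself be expanded into waves of lower degree. The unknowns of a finite-dimensional fixed point problem will be the phases in these representations. There are six steps.

\head{Step 1} We choose the constants.

Take $M_s$ from Lemma 2, 4). Once $M_s,...,M_j$ have been chosen, write $B_j=\prod_{i=j}^sM_i^2$.

We first replace $F$ by a polynomial operator. If $\|y\|_r\le2B_s$, then $\|A\,\mathrm{Re}\,y\|_r\le C$, with $C$ independent of $r$, and so $|A\,\mathrm{Re}\,y|\le2C$ outside a set of measure $2^{-r}$. The same is true after the functions $\varrho$ are replaced by close trigonometric polynomials. Having made this replacement, approximate $\Psi$ uniformly on $\T^d\times\{|v|\le2C\}$ by a polynomial in $v$ whose coefficients are trigonometric polynomials. For large $r$, the resulting function has bounded $L^4$ norm, so the exceptional set contributes little in $L^2$. Composing with $P^2$, we obtain an operator $\tilde F$ and a number $r_*$ such that
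\begin{equation}\label{poly}
\|\tilde F(y)-P^2F(y)\|_2\le\ve\qquad\mbox{if }\|y\|_{r_*}\le2B_s.
\end{equation}
Put $\mathscr D(y,y')=\|\tilde F(y)-y'\|_2^2$. For some integer $L$, this is an integral of moments of order $L$ against a complex measure of total variation at most $L$. The entries of these moments are coordinates of $y$ and $y'$. A moment that involves $y$ has at most one entry from $y'$. Since $P$ is convolution with a probability, $L$ and $r_*$ do not depend on $Q$.

Choose an even $r_{s+1}\ge\max\{r_*,2L,3s\}$. For $j=s,...,1$ in turn, choose $D_j\ge\max\{2B_j,r_{j+1}\}$ so large that
\begin{equation}\label{choice}
3L^2(2B_j)^{r_{j+1}}D_j^{-1/2}\le\min\{\ve^2/(2s),\,1/r_{j+1}\}.
\end{equation}
Take $R_j$ and then $R_j'$ from Lemma 2, 1) and 2), applied to $M_j$ and $D_j$. Choose an even $r_j\ge\max\{R_j,R_j',r_{j+1}\}$. If $j\ge2$, take $M_{j-1}$ from Lemma 2, 3), with $R_j'$, $p=r_j$ and
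\[\delta=\delta_j=\ve/(r_j^2\,3^{r_j}B_j).\]
Finally, let $Q$ exceed all these constants.

From now on, waves of degree $j$ belong to $\mathscr W_j(M_j)$, their relations refer to $D_j$ and $r_j$, and $\mathscr H(\varphi)$ means $\mathscr H_{r_j}(\varphi)$. A {\bf $j$-expansion} is a finite sum $\sum_tc_t\psi_t$ with $\sum_t|c_t|\le B_j$ and $\psi_t\in\mathscr H(\varphi_t)$, where the $\varphi_t$ are waves of degree $j$. The definition of a relation gives the following estimate.
\begin{enumerate}
\item[(E)] Multiply out a moment of order $r_{j+1}$ whose entries are $j$-expansions. The terms whose waves do not form a relation have total modulus at most $B_j^{r_{j+1}}/D_j$.
\end{enumerate}
Unimodular numbers $\theta_t$ {\bf respect relations} if $\prod_l\theta_{t_l}^{\sigma_l}=1$ whenever the waves $\varphi_{t_l}$ form a relation with signs $\sigma_l$. By (E) and (\ref{choice}), multiplying the terms of a scalar $j$-expansion by such numbers produces an $r_{j+1}$-copy of it.

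\vspace{12pt}
Consider a forest $p$ with levels $s,s-1,...,j$, where $j$ is called its {\bf bottom level}. There are at most $M_s$ roots, at level $s$, and each node of level $i+1$ has at most $M_i$ children. The nodes of level $j$ are the {\bf leaves}. A node counts among its own ancestors. Each node $t$ of level $i$ carries a wave $\varphi_t$ of degree $i$ and a coefficient $b_t$ with $|b_t|\le M_i$. This coefficient lies in $\C^m$ for a root and in $\C$ otherwise. Let $c_t$ be the product of the coefficients of the ancestors of $t$. At level $i$ there are at most $B_i$ nodes, and $\sum_t|c_t|\le B_i$.

Let $\Theta_p$ be the compact group of families $\theta=(\theta_t)$ of unimodular numbers that respect relations at each level. Let $\hat\theta_t$ be the product of $\theta$ over the ancestors of $t$. Put $\psi_t^\theta=\varphi_t$ for a leaf, and $\psi_t^\theta=\sum_v\theta_vb_v\psi_v^\theta$ for any other node, the sum being over its children. The function
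\[f_p^\theta=\sum_{t\mbox{\scriptsize\ of level }i}\hat\theta_tc_t\psi_t^\theta\]
does not depend on $i$. We call $p$ a {\bf chart} if $\psi_t^\theta\in\mathscr H(\varphi_t)$ for all $t$ and all $\theta\in\Theta_p$.

\head{Step 2} Suppose that $\|y\|_{r_*}\le2B_s$ and that, for each $i>j$, the function $y$ has an $i$-expansion whose waves have height at most $R_i$. Then some chart $p$ with bottom level $j$ satisfies $\|f_p^1-\tilde F(y)\|_2\le2s\ve$.

\head{Proof of Step 2} Lemma 2, 4) and (\ref{poly}) provide roots with an error of at most $2\ve$. Suppose that the forest has been built down to a level $i>j$. Take the weight $w$ of Lemma 2, 2) on the waves of that level, and put
\[f_\tau=\sum_{t\mbox{\scriptsize\ of level }i}e(\tau w(\varphi_t))c_t\varphi_t.\]
Multiply out $\mathscr D(y,f_\tau)$, and consider a term whose waves form a relation. If all its entries come from $f_\tau$, it is independent of $\tau$, because $w$ is a weight. Otherwise at most one entry comes from $f_\tau$, and that entry has weight zero by the hypothesis on $y$. Thus (E) gives $\mathscr D(y,f_\tau)\le\mathscr D(y,f_0)+\ve^2$.

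Now delete the nodes of nonzero weight. This replaces $f_0$ by the long-run mean of $f_\tau$, and increases the error by at most $\ve$. The remaining waves have height at most $R_i'$. Give each of them children according to Lemma 2, 3). This increases the error by at most $B_i\delta_i\le\ve$. On reaching level $j$, the error is at most $2s\ve$.

It remains to check that we have a chart. We use induction on the level $i$ of a surviving node $t$, starting from the leaves. Follow the function represented by the subtree of $t$, which is initially $\varphi_t$. Attaching a level $k<i$ replaces it by an $r_i$-copy, by (\ref{bound}), H\"older's inequality and the choice of $\delta_{k+1}$. Deleting nodes of level $k$ averages it over a compact group of phases that respect relations, and so replaces it by a convex combination of $r_i$-copies. Here we use $r_i\le r_{k+1}$. Finally, insert the phases of $\theta$ one level at a time, from the bottom. When level $k$ is reached, the function is a $k$-expansion by the induction hypothesis, so the insertion again produces an $r_i$-copy. There are at most $3s$ operations in all, and hence $\psi_t^\theta\in\mathscr H(\varphi_t)$. $\blacksquare$

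\vspace{12pt}
The functions $f_p^1$ form a bounded subset of the finite-dimensional space $\mathscr T^m$. For each bottom level, choose finitely many charts whose functions $f_p^1$ form an $\ve$-net among those of all charts with that bottom level. Only the chosen charts are used below, and their nodes are regarded as distinct.

Consider complex vectors $z$ with one coordinate $z_p$ for each chart and one coordinate $z_a$ for each leaf. Let $z(p,\theta)$ be the vector with $z_p=1$, with $z_a=\hat\theta_a$ for the leaves of $p$, and with all other coordinates zero. Let $\mathscr C$ be the convex hull of these vectors. It is compact. Put
\[y(z)=\sum_az_ac_a\varphi_a,\]
and let $y_t(z)$ be the part of this sum over the leaves with ancestor $t$. If $z\in\mathscr C$ and $t$ is a node of $p$, then
\begin{equation}\label{node}
y_t(z)\in z_pc_t\mathscr H(\varphi_t),\qquad z_p\ge0,\qquad\sum_pz_p=1.
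\end{equation}

We next remove from $\mathscr D$ the small terms that prevent exact symmetry. Give a node $v$ of a chart $p$ the mass $|z_p||c_v|$. For a node $t$ of level $j$, let $m_t(z)$ be the total mass of the nodes of level $j$, in all charts, whose waves are linked to $\varphi_t$. Put
\[\eta_t(z)=\min\{1,(D_jm_t(z)-1)_+\}.\]
Multiply out $\mathscr D(y(z),f_p^\theta)$ into terms indexed by tuples of leaves. Leaves coming from $y(z)$ are called {\bf inputs}. For each term, and for each level at which all its leaves have ancestors, do two things. First, delete the term unless the waves of these ancestors form a relation, with the signs of the moment. Second, multiply the term by $\eta_t(z)$ for the ancestor $t$ of each input. Let $\mathscr D_p(z,\theta)$ be the real part of the resulting sum. It is continuous, and locally Lipschitz in $z$ uniformly in $\theta$.

\head{Step 3} For $z\in\mathscr C$, we have $|\mathscr D_p(z,\theta)-\mathscr D(y(z),f_p^\theta)|\le\ve^2$.

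\head{Proof of Step 3} Make the changes for $j=s,...,1$ in turn. At level $j$, group the affected terms by their ancestors of level $j$. The factors introduced at higher levels lie in $[0,1]$ and are constant on each group. By (\ref{node}) and (E), the deletions change the sum by at most $LB_j^{r_{j+1}}/D_j$.

Insert the factors $\eta_t$ in one entry of a moment at a time, keeping the nodes in the other entries fixed. The change is a moment in which this entry is a coordinate of $\sum_ta_ty_t(z)$, where $0\le a_t\le1$ and only nodes with $m_t(z)<2/D_j$ occur. In the squared $L^2$ norm of this sum, unlinked pairs contribute at most $B_j^2/D_j$, and linked pairs at most $4B_j\cdot2/D_j$. The norm is thus at most $3B_jD_j^{-1/2}$. By H\"older's inequality and (\ref{bound}), the insertions change the sum by at most $3L^2(2B_j)^LD_j^{-1/2}$. Summing over the levels and using (\ref{choice}) proves the claim. $\blacksquare$

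\vspace{12pt}
Call a node of level $i$ {\bf high} if its wave has height greater than $R_i$. Let $\alpha_j(z)$ be the sum of $|z_p|$ over the charts with bottom level greater than $j$, plus the sum of $|z_a|$ over the leaves that have a high ancestor of level at least $j$. For a chart $p$ with bottom level $j$, put
\[W_p(z,\theta)=\bigl((2s+2)^2\ve^2-\mathscr D_p(z,\theta)\bigr)_+\times\begin{cases}\alpha_j(z)&\mbox{if }j\ge2,\\1&\mbox{if }j=1.\end{cases}\]
Integrating against the Haar probabilities of the groups $\Theta_p$, define
\[\Phi(z)=\frac{\sum_p\int W_p(z,\theta)z(p,\theta)\,d\theta}{\sum_p\int W_p(z,\theta)\,d\theta}.\]
Let $O$ be the open set on which the denominator is positive and $\sum_p|z_p|<2$. Then $\Phi:O\to\mathscr C$ is locally Lipschitz.

We have $\mathscr C\subset O$. Indeed, given $z\in\mathscr C$, let $j$ be the largest index with $\alpha_j(z)>0$, or $j=1$ if there is none. By (\ref{node}), Step 2 applies to $y(z)$ and $j$. Hence a chosen chart $p$ with bottom level $j$ satisfies $\mathscr D(y(z),f_p^1)\le(2s+1)^2\ve^2$. By Step 3, $W_p(z,\theta)>0$ for $\theta$ near the identity.

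\head{Step 4} Let $z\in O$ satisfy $\alpha_1(z)>0$ and $z=\lambda\Phi(z)$, where $\lambda$ is a complex vector and the product is coordinatewise. Then there is a one-parameter group $(S_\tau)$ of diagonal unitary matrices that moves $z$ and satisfies
\[S_\tau z\in O,\qquad\Phi(S_\tau z)=S_\tau\Phi(z)\qquad\mbox{for all }\tau\in\R.\]

\head{Proof of Step 4} Let $j$ be the largest index with $\alpha_j(z)>0$. For charts with bottom level greater than $j$, we have $W_p(z,\cdot)=0$, and so all their coordinates in $z$ vanish. By the maximality of $j$, some leaf $a^*$ with $z_{a^*}\ne0$ has a high ancestor of level exactly $j$.

Let $E$ be the set of waves of those nodes $t$ of level $j$ for which $\eta_t(z)>0$. Each of these waves is linked to nodes of total mass greater than $1/D_j$, while the whole level has mass less than $2B_j\le D_j$. Among any $D_j^2$ elements of $E$, two are therefore linked to a common wave. Lemma 2, 1) gives a weight on $E$ and, for each chart $p$ that has a level $j$, an extension $w_p$ to the waves of that level which is nonzero at the high nodes.

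For a leaf $a$ of such a chart, with ancestor $t$ of level $j$, let $S_\tau$ multiply $z_a$ by $e(\tau w_p(\varphi_t))$. Let it fix all other coordinates. It moves $z_{a^*}$. Define $\theta^\tau\in\Theta_p$ by $\theta^\tau_t=e(\tau w_p(\varphi_t))$ at level $j$, and $\theta^\tau_t=1$ elsewhere. Then $z(p,\theta^\tau\theta)=S_\tau z(p,\theta)$.

The functions $\eta_t$ and $\alpha_i$ depend only on the moduli of the coordinates. In every nonzero term of $\mathscr D_p(z,\theta)$, the waves at level $j$ form a relation, and those of the inputs belong to $E$, where all the extensions agree. The phases therefore cancel, and
\[W_p(S_\tau z,\theta^\tau\theta)=W_p(z,\theta).\]
For the other charts, $W_p$ vanishes along the whole orbit of $z$. The invariance of Haar measure now gives the assertion. $\blacksquare$

\head{Step 5} For Lebesgue almost every $\lambda$, each solution $z\in O$ of $z=\lambda\Phi(z)$ satisfies $\alpha_1(z)=0$.

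\head{Proof of Step 5} For a nonempty set $S$ of coordinates, identify $\C^S$ with the vectors that vanish outside $S$. Define
\[\rho_S(z)=\bigl(z_l/\Phi_l(z)\bigr)_{l\in S}\]
on the open subset of $\C^S\cap O$ where the denominators are nonzero. This is a locally Lipschitz map between spaces of the same dimension. By Rademacher's theorem and the area formula, the points at which it has no invertible real derivative are mapped into a null set.

Suppose that a solution $z$ has $\alpha_1(z)>0$, and let $S$ be its support. Then $\rho_S(z)=(\lambda_l)_{l\in S}$. By Step 4, $\rho_S$ is constant along the curve $S_\tau z$, whose velocity is nonzero. Hence $(\lambda_l)_{l\in S}$ belongs to the null set just described. There are only finitely many sets $S$. $\blacksquare$

\head{Step 6} There is $y$ with $\|F(y)-y\|_2\le(2s+5)\ve$.

\head{Proof of Step 6} For $\lambda$ near $(1,...,1)$, we have $\lambda\mathscr C\subset O$. By Brouwer's theorem, $v\mapsto\Phi(\lambda v)$ has a fixed point in $\mathscr C$, and $z=\lambda v$ then solves $z=\lambda\Phi(z)$. Let $\lambda$ tend to $(1,...,1)$ through values for which Step 5 holds. By compactness, we obtain $v\in\mathscr C$ with $v=\Phi(v)$ and $\alpha_1(v)=0$.

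The function $y=y(v)$ is an average of functions $f_p^\theta$ with $W_p(v,\theta)>0$. By Step 3, each of these is within $(2s+3)\ve$ of $\tilde F(y)$. Thus (\ref{poly}) gives
\[\|y-P^2F(y)\|_2\le(2s+4)\ve.\]
Since $\alpha_1(v)=0$, the frequencies of $y$ lie in $[-R_1,R_1]^d$. Also $\|y\|_2\le2B_s$. These two conditions define a compact set that does not depend on $Q$, and on this set $P^2F\to F$ uniformly as $Q\to\infty$. It remains to take $Q$ large and to replace $y$ by its real part. As $\ve$ is arbitrary, Proposition 1 follows. $\blacksquare$

\subsection{Proof of Theorem 1}

\head{Step 1} We may assume that the action sets are finite, that $c=0$, and that the payoffs multiplied by the density are smooth and compactly supported.

\head{Proof of Step 1} The modulus of continuity of $u_i(\cdot,x)$ tends to zero in $L^1(\mu)$, by dominated convergence. Hence, rounding actions to sufficiently fine finite nets changes all expected payoffs arbitrarily little. It thus suffices to treat finite action sets.

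Let $v_i$ be $u_i$ multiplied by the density of the state. Expected payoffs are integrals against $\mathrm{Leb}\otimes\nu_1\otimes\cdots\otimes\nu_c$, and they change uniformly little when the functions $v_i(k,\cdot)$ change little in $L^1$. We may therefore assume that these functions are smooth and compactly supported in $\omega_0$, and depend on each other $\omega_l$ only through a finite partition.

Restrict the strategies to depend on $\omega_1,...,\omega_c$ only through these partitions. Against such strategies, any deviation can be averaged within cells without changing its payoff, because the reference measure is a product. Now split each player into one agent for each cell that the player can observe. The agents observe only $L_i\omega_0$, so (\ref{regular}) still holds. A player's gain from deviating is the sum of the gains of the agents. $\blacksquare$

\vspace{12pt}
We write $x$ for $\omega_0$, and assume $d\ge1$ by adding an unobserved coordinate if necessary. Agents with the same proper kernel form a {\bf team}, and each agent with kernel $\R^d$ forms a team alone. Changing notation, number the teams $1,...,n$. Their kernels satisfy $V_i+V_j=\R^d$ for $i\ne j$.

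A {\bf plan} $\pi$ of team $i$ is a profile of mixed actions of its members. A {\bf table} $y\in\R^{m_i}$ lists the payoffs of a finite game among these members. Let $\mathrm{reg}(\pi,y)$ be the sum of their gains from optimal deviations. It is Lipschitz in $y$ and vanishes at $y=0$. Let $v_i(\pi_{-i},x)$ be the table of team $i$ at the state $x$ when the other teams use the plans $\pi_{-i}$. Put $k=\max\{n-1,2\}$. After rescaling $x$, all the $v_i$ are supported in the ball $\mathbb B$ of radius $\rho=1/(10k+10)$ about the origin, which we also regard as a subset of $\T^d$.

Let $\Pi_i$ be a finite set of plans, and let $g_i(\cdot|x)$ be a probability on $\Pi_i$ that is a $V_i$-invariant measurable function of $x$. For $x\in V_i^\perp$, define
\[Y_i(g)(x)=\int_{V_i}\sum_{\pi_{-i}}v_i(\pi_{-i},x+t)\prod_{j\ne i}g_j(\pi_j|x+t)\,dt,\]
and put
\[\mathscr R(g)=\sum_i\int_{\mathbb B\cap V_i^\perp}\sum_{\pi\in\Pi_i}g_i(\pi|x)\,\mathrm{reg}(\pi,Y_i(g)(x))\,dx.\]
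Suppose that each team with more than one member chooses its plan deterministically. Then $g$ is a mixed strategy profile, and $\mathscr R(g)$ is the total gain from optimal deviations. For a team with one member, this uses the fact that $\mathrm{reg}$ is affine in the plan.

The tables $Y_i(g)(x)$ lie in a bounded set that does not depend on the $\Pi_j$. Given $\ve>0$, Nash's theorem allows us to choose $\Pi_i$ so that every table in this set has a plan with $\mathrm{reg}\le\ve$. Let $\beta_i(\pi|y)$ be proportional to $\exp(-\gamma\,\mathrm{reg}(\pi,y))$. For large $\gamma$, this Lipschitz function satisfies
\begin{equation}\label{logit}
\sum_\pi\beta_i(\pi|y)\,\mathrm{reg}(\pi,y)\le\min_{\pi\in\Pi_i}\mathrm{reg}(\pi,y)+\ve.
\end{equation}
Choose a smooth real function $a_i$ on $V_i$, supported in $\{|t|\le1/10\}$, with $\int a_i^2=1$. Write $x^\perp$ for the projection of $x$ on $V_i^\perp$. There is an averaging operator $A_i$ such that
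\begin{equation}\label{average}
A_iu(x)=\int_{V_i}a_i(t)u(x^\perp+t)\,dt\qquad\mbox{for }|x|\le1/10.
\end{equation}
Namely, let $\kappa$ be Lebesgue measure on $\{t\in V_i:|t|\le1/5\}$, and let $\varrho(x)$ be $a_i(x-x^\perp)$ times a smooth cutoff that equals one for $|x|\le1/5$ and vanishes for $|x|\ge2/5$. Define
\[F(y)_i=A_i^*\Bigl[\sum_{\pi_{-i}}v_i(\pi_{-i},\cdot)\prod_{j\ne i}\beta_j(\pi_j|A_jy_j)\Bigr].\]
This operator has the form required in Proposition 1.

\head{Step 2} The operator $F$ satisfies (U) with $s+1=k$.

\head{Proof of Step 2} Write $\Delta_hf(x)=f(x+h)\overline{f(x)}$. Let $f$ be bounded and supported in $\mathbb B$, and let $g_1,...,g_k$ be bounded by one and invariant under subspaces $W_1,...,W_k$, respectively. Then
\begin{equation}\label{cs}
\Bigl|\int f\prod_lg_l\Bigr|^{2^k}\le C\int_{W_1\times\cdots\times W_k}\int\Delta_{h_1}\cdots\Delta_{h_k}f(x)\,dx\,dh.
\end{equation}
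Indeed, the Cauchy--Schwarz inequality on $W_1^\perp$ bounds the square of the modulus by $C\int_{W_1}\int\Delta_hf\prod_{l>1}\Delta_hg_l\,dx\,dh$. Only $|h|\le2\rho$ contributes, so H\"older's inequality and induction give (\ref{cs}).

A coordinate of $\int F(y)_iu$ is a finite sum of such integrals, with $f=vA_iu$ for a coordinate $v$ of some $v_i(\pi_{-i},\cdot)$. The subspaces are the $V_j$ with $j\ne i$, supplemented by copies of $\R^d$ if $n<3$. By (\ref{average}), on the support of the integrand in (\ref{cs}), the factor $\Delta_{h_1}\cdots\Delta_{h_k}A_iu(x)$ is unchanged if we add to each $h_l$ a vector of $V_i$ of length at most $\rho$. Average over these vectors. Because $W_l+V_i=\R^d$, the right side of (\ref{cs}) becomes
\[\int_{(\T^d)^{k+1}}w(x,h)\,\Delta_{h_1}\cdots\Delta_{h_k}A_iu(x)\,dx\,dh,\]
where $w$ is integrable and does not depend on $u$ or $y$.

Approximate $w$ in $L^1$ by a trigonometric polynomial. Every character of $(x,h)$ is a product of characters of $x,x+h_1,...,x+h_k$. By the Gowers--Cauchy--Schwarz inequality, its contribution is at most $\|A_iu\|_{U^k}^{2^k}$. Finally, $\|A_iu\|_{U^k}\le C\|u\|_{U^k}$, because $\varrho$ has an absolutely convergent Fourier series. This proves (U). $\blacksquare$

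\head{Step 3} The game has approximate equilibria.

\head{Proof of Step 3} By Proposition 1, we can choose $y$ with $\|F(y)-y\|_2$ as small as we wish. Put $g_i=\beta_i(\cdot|A_iy_i)$ on $\mathbb B$, and extend it to a $V_i$-invariant function. For $f$ supported in $\mathbb B$, formula (\ref{average}) gives
\[A_i^*f(x)=a_i(x-x^\perp)\int_{V_i}f(x^\perp+t)\,dt.\]
Hence $A_iF(y)_i=Y_i(g)$ on $\mathbb B\cap V_i^\perp$. By (\ref{average}) again, the $L^2$ distance between $A_iy_i$ and $Y_i(g)$ on that set is at most $\|F(y)-y\|_2$. These sets have measure at most one, so (\ref{logit}) allows us to arrange that $\mathscr R(g)<3n\ve$.

It remains to make the plans deterministic. Let $V_i\ne\R^d$. Lebesgue measure on $V_i^\perp$ is atomless, so $g_i$ is a weak* limit of a sequence of deterministic rules. Along this sequence, the $i$-th term of $\mathscr R$ converges, since it is linear in $g_i$. For $j\ne i$, the space $V_j$ projects onto $V_i^\perp$. Thus, for each $x$, the table $Y_j(g)(x)$ is an integral of $g_i$ against a fixed integrable function, and it converges as well. By dominated convergence, we can make $g_i$ deterministic while keeping $\mathscr R<3n\ve$. Do this for each such team in turn. The other teams have one member each, so we obtain a strategy profile whose total gain from deviations is less than $3n\ve$. $\blacksquare$

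\subsection{Proofs of Theorems 2--3}
For Theorem 2, we may assume as before that the action sets are finite. Let $f$ be a $\delta$-Nash equilibrium given by Theorem 1. Let $p_i(k_i,x_i)$ be the conditional expected payoff of the action $k_i$ against $f_{-i}$, and put $r_i=\max_{k_i}p_i-p_i$. Actions with $r_i>\sqrt\delta$ are played with probability at most $\sqrt\delta$. Move their probability to a best reply. Call the new profile $f'$, and let $p_i'$ be the conditional payoffs against it. Add to $u_i$ the function
\[e_i(k_i,x_i)=p_i-p_i'+\min\{r_i,\sqrt\delta\}.\]
In the new game, the conditional payoff against $f'_{-i}$ is $\min\{\max_{k_i}p_i,\ p_i+\sqrt\delta\}$, so $f'$ is an exact Nash equilibrium. The Purification Theorem gives a pure $(\ve/2)$-Nash equilibrium of the new game. Since payoffs are integrably bounded, $\int\max_{k_i}|e_i|\,d\mu\to0$ as $\delta\to0$. For small $\delta$, this pure profile is therefore an $\ve$-Nash equilibrium for the payoffs $u_i$. This proves Theorem 2.

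For Theorem 3, subtract the means and write $x_i=L_i\omega_0$, with $\omega_0$ standard normal. In case 1), each kernel is a hyperplane or the whole space. In case 2), the row spaces of $L_i$ and $L_j$ meet only at zero. In both cases (\ref{regular}) holds.

In case 3), we use the classification of triples of subspaces (the case $D_4$ of Gabriel (1972)). A finite-dimensional vector space with three subspaces is a direct sum of lines, each of which is contained in some of the subspaces and meets the others in zero, and of planes, in which the subspaces are three distinct lines. Each subspace is the sum of its parts in these summands. Apply this to the row spaces of the $L_i$, adding a zero subspace if $n=2$. After a linear change of coordinates, the state consists of scalars $\omega_1,...,\omega_c$ and a pair $(\omega',\omega'')$ of vectors of equal dimension. Each player observes some of the scalars, and the three players observe $\omega'$, $\omega''$ and $\omega'+\omega''$, respectively. The state has a density, so up to a relabeling of signals the prior is regular linear. Theorem 1 now gives the first assertion in all three cases.

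The conditional law of $x_i$ given $x_j$ is Gaussian with a constant covariance matrix. It is atomless unless $x_i$ is almost surely a function of $x_j$. If there is no such pair, Theorem 2 applies.

Conversely, suppose that $x_i$ is a function of $x_j$ for some $i\ne j$. Give these two players two actions each, and the others one action. Let $j$ receive $1$ when the two actions agree, let $i$ receive $1$ when they differ, and let all other payoffs be zero. Against a pure profile, $j$ can secure $1$ and $i$ can secure $1/2$, whereas their payoffs add up to $1$. Hence there is no pure $\ve$-Nash equilibrium for $\ve<1/4$. $\blacksquare$

\section*{References}
\begin{description}
\item{[1]} Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W., Weiss, B. Approximate Purification of Mixed Strategies. Math. Oper. Res. 8, 327-341 (1983).

\item{[2]} Balder, E. J. Generalized Equilibrium Results for Games with Incomplete Information. Math. Oper. Res. 13, 265-276 (1988).

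\item{[3]} Gabriel, P. Unzerlegbare Darstellungen I. Manuscripta Math. 6, 71-103 (1972).

\item{[4]} Gowers, W. T. A New Proof of Szemer\'edi's Theorem. Geom. Funct. Anal. 11, 465-588 (2001).

\item{[5]} Green, B., Tao, T. The Quantitative Behaviour of Polynomial Orbits on Nilmanifolds. Ann. of Math. 175, 465-540 (2012).

\item{[6]} Green, B., Tao, T., Ziegler, T. An Inverse Theorem for the Gowers $U^4$-Norm. Glasg. Math. J. 53, 1-50 (2011).

\item{[7]} Green, B., Tao, T., Ziegler, T. An Inverse Theorem for the Gowers $U^{s+1}[N]$-Norm. Ann. of Math. 176, 1231-1372 (2012).

\item{[8]} Hellman, Z. A Game with No Bayesian Approximate Equilibria. J. Econ. Theory 153, 138-151 (2014).

\item{[9]} Hellman, Z., Levy, Y. J. Bayesian Games with a Continuum of States. Theor. Econ. 12, 1089-1120 (2017).

\item{[10]} Hosoya, Y., Yu, C. On the Approximate Purification of Mixed Strategies in Games with Infinite Action Sets. arXiv preprint (2021).

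\item{[11]} Host, B., Kra, B. Nonconventional Ergodic Averages and Nilmanifolds. Ann. of Math. 161, 397-488 (2005).

\item{[12]} Ize, J., Vignoli, A. Equivariant Degree Theory. De Gruyter, Berlin (2003).

\item{[13]} Jacobovic, R., Levy, J. Y., Solan, E. Bayesian Games with Nested Information. arXiv:2402.14450 (2024).

\item{[14]} Khan, M. A., Pedersen, A. P., Stinchcombe, M. B. All Games Have Equilibria. arXiv:2607.15452 (2026).

\item{[15]} Lin, P. K., Sternfeld, Y. Convex Sets with the Lipschitz Fixed Point Property Are Compact. Proc. Amer. Math. Soc. 93, 633-639 (1985).

\item{[16]} Milgrom, P. R., Weber, R. J. Distributional Strategies for Games with Incomplete Information. Math. Oper. Res. 10, 619-632 (1985).

\item{[17]} Simon, R. S. Games of Incomplete Information, Ergodic Theory, and the Measurability of Equilibria. Israel J. Math. 138, 73-92 (2003).

\item{[18]} Simon, R. S., Tomkowicz, G. A Bayesian Game without $\epsilon$-Equilibria. Israel J. Math. 227, 215-231 (2018).

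\item{[19]} Simon, R. S., Tomkowicz, G. A Measure Theoretic Paradox from a Continuous Colouring Rule. arXiv:2203.11158 (2022).

\item{[20]} Szegedy, B. Higher Order Fourier Analysis as an Algebraic Theory I. arXiv:0903.0897 (2009).

\item{[21]} Van Zandt, T., Vives, X. Monotone Equilibria in Bayesian Games of Strategic Complementarities. J. Econ. Theory 134, 339-360 (2007).
\end{description}

\end{document}
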